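\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\epr}{\hfill$\diamond$}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Conditional Lower Bounds for Solving the Trust-Region Subproblem without Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

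\begin{document}
\maketitle

\begin{abstract}
The known linear-time algorithms for the trust-region subproblem (TRS) use a random starting vector and can fail without warning. We show that, under hypotheses on nondeterministic algorithms for satisfiability, removing this risk costs a polynomial factor in bit complexity, even when the sparse data are given explicitly. Consider the TRS with $N$ nonzero entries and linear equality constraints that have a given well-conditioned basis and leave $d=N^\beta$ degrees of freedom, where $0<\beta\le1/2$. At fixed relative accuracy, with a small absolute tolerance, its value can be estimated in nearly linear randomized time and in deterministic time nearly $dN$. We prove that the latter exponent is optimal under the Nondeterministic Strong Exponential Time Hypothesis, even for checking a certificate of optimality. For the classical TRS, the same hypothesis gives a lower bound of $N^{3/2-o(1)}$ on a class of matrices for which the randomized Lanczos method finds negative curvature in polylogarithmically many steps. Under the analogous hypothesis for Max-3-SAT, no deterministic algorithm matches the worst-case Lanczos bound $N\sqrt{\|Q\|/\epsilon}$ for the minimum eigenvalue or the classical TRS. Our main tool encodes satisfiability on $\nu$ variables as the trace of a product of sparse matrices of order about $2^{\nu/2}$.
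\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the role of randomization in solving the \emph{trust-region subproblem} (TRS)
\begin{equation}\label{eq:trs}
\Opt:=\min_{y\in\R^n}\left\{h(y):=y^\top Qy+2g^\top y:~\|y\|\le1,\ Ay=0\right\},
\end{equation}
where $Q$ is symmetric with minimum eigenvalue $\lambda_Q$. When the equality constraints are absent, \eqref{eq:trs} is the \emph{classical TRS}. Both versions arise in the step computation of trust-region methods \cite{CGT00}. We measure the size of an instance by $N$, the sum of $n$ and the number of nonzero entries of $Q$ and $A$.

Hazan and Koren \cite{HK16} gave the first algorithm for the classical TRS whose running time is linear in $N$ up to logarithms. Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan \cite{HNKK} then showed that one eigenvalue computation suffices. If $\lambda_Q<0$, the function $h(y)+\lambda_Q(1-\|y\|^2)$ is convex and has the same minimum over the ball as $h$. Combining the Lanczos method \cite{KW92} with accelerated gradient descent, they reach accuracy $\epsilon$ with any fixed success probability in
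\begin{equation}\label{eq:rate}
O\left(N\sqrt{\|Q\|/\epsilon}\,\log n\right)
\end{equation}
operations. Krylov subspace methods enjoy similar bounds \cite{CD20}.

All of these guarantees depend on a random starting vector. If that vector is nearly orthogonal to the bottom eigenspace, the shifted function need not be convex, and the algorithm may return a wrong answer without detecting it. It is remarked in \cite[Section 2.3]{HNKK} that a deterministic eigenvalue routine removes this possibility at a somewhat higher cost. The standard remedies are a matrix factorization, which can destroy sparsity, or a separate run from every coordinate vector, which multiplies the work by $n$. We ask whether a polynomial loss is unavoidable.

The answer is known if $Q$ is accessible only through matrix-vector products. An adversary can then hide an eigenvector from any deterministic method that uses $o(n)$ products; see \cite{KW92,CD20}, and \cite{SER18,DEM26} for randomized lower bounds in that model. Such arguments do not apply to an algorithm that reads the entries of $Q$, which takes no longer than a single product. Reading entries does lead to fast deterministic spectral estimates with coarse additive error \cite{BDMRSW24}. To our knowledge, no superlinear lower bound under a standard hypothesis was known for deterministic computation of an extreme eigenvalue of an explicit sparse matrix.

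We use two hypotheses from the literature. The first is the Nondeterministic Strong Exponential Time Hypothesis (NSETH) of \cite{CGIMPS16}. The second is its counterpart for Max-3-SAT, considered in \cite{CKMS24}. In both, $\nu$ is the number of Boolean variables.

\begin{hypothesis}[NSETH]\label{hyp:nseth}
There is no $c<1$ such that, for every $k$, the unsatisfiable $k$-CNF formulas are recognized in nondeterministic time $O(2^{c\nu})$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:max}
There is no $c<1$ such that the pairs $(\Phi,K)$, where $\Phi$ is a 3-CNF formula in which no assignment satisfies $K$ or more clauses, are recognized in nondeterministic time $O(2^{c\nu})$.
\end{hypothesis}

Our results, stated up to factors polynomial in the bit length of the entries and in $\log N$, are the following.
\begin{enumerate}[(i)]
\item In Section~\ref{sec:eq}, we study \eqref{eq:trs} when $A$ has a given well-conditioned basis and a null space of dimension $d$. For fixed accuracy relative to the range of $h$ on the feasible set, with a small absolute tolerance, the optimal value can be estimated in randomized time $N$ and in deterministic time $dN$ (Theorem~\ref{thm:upper}). Under NSETH, the exponent of the deterministic bound is optimal for $d=N^\beta$ and every $\beta\in(0,1/2]$ (Theorem~\ref{thm:lower}). In this range, trying one starting vector per degree of freedom is essentially the best deterministic algorithm.

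\item In Section~\ref{sec:cluster}, we turn to the classical TRS. For a class of matrices with two eigenvalue clusters, the randomized Lanczos method decides whether $Q\succeq0$ in nearly linear time. Under NSETH, deterministic algorithms need time $N^{3/2-o(1)}$ on this class (Theorem~\ref{thm:cluster}).

\item In Section~\ref{sec:rate}, we address the worst-case bound \eqref{eq:rate} itself. Under Hypothesis~\ref{hyp:max}, a deterministic algorithm for the classical TRS with running time $N^\gamma(1+\|Q\|/\epsilon)^\alpha$ must have $8\gamma+3\alpha\ge10$ (Theorem~\ref{thm:rate}). This excludes the Lanczos exponents $(\gamma,\alpha)=(1,1/2)$.
\end{enumerate}
All three lower bounds also apply to zero-error randomized algorithms. Those in (i) and (ii) apply even to checking a certificate of optimality supplied by someone else. Thus, under NSETH, these problems can be solved with high probability polynomially faster than their solutions can be certified.

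The closest earlier result is due to Williams \cite{Wil16}. He gave short proofs of unsatisfiability that are checked with randomness, and deduced that subquadratic deterministic identity testing for univariate arithmetic circuits would refute NSETH; see also \cite{CT21}. We follow this strategy. His checker, however, evaluates a nonlinear polynomial, whereas an eigenvalue routine lends itself only to testing linear maps. We therefore need proofs of unsatisfiability in which the only randomized step is Freivalds' test \cite{Fre77} for a product of sparse matrices. Derandomizing that test for dense matrices was studied by K\"unnemann \cite{Kun18}. Musco et al.\ \cite{MNSUW18} reduced triangle detection to spectral sums such as the log-determinant. Their reduction uses all eigenvalues and does not distinguish deterministic from randomized algorithms.

Our main tool, Lemma~\ref{lem:trace}, is assembled from classical ingredients. Behrend's sets \cite{Beh46} yield graphs with almost quadratically many edge-disjoint cycles and no other cycles of the same type \cite{RS78,Alo02}; see \cite{VC17} for a tensor analog. We take a product of such graphs in which few coordinates move at each step, as is done for shortcuts and spanners in \cite{Hes03,AB17}. We have not seen this combination applied to satisfiability.

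\emph{Notation and model.} All data are integers of absolute value less than $2^B$, where $B\ge\log_2N$ is part of the input. Time means bit operations on a random access machine, and $\tO(\cdot)$ hides factors polynomial in $B$. Our reductions produce $B=O(\log N)$, with a constant that depends on the clause width and other fixed parameters. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the smallest singular value, and $\oplus$ for the direct sum of matrices. Block matrices are written in Matlab notation.

\section{Tight Deterministic Complexity of the TRS with Equality Constraints}\label{sec:eq}

We first give the algorithms, then develop the encoding of satisfiability, and finally derive the matching lower bound. We work under the following condition, so that ill-conditioning of the constraints plays no role.

\begin{condition}\label{cond:basis}
We have $A=[A_1,A_2]$, where $A_1$ has $d\ge1$ columns and $A_2$ is square. An integer $\sigma\ge1$ is given with $\sigma_{\min}(A_2)\ge\sigma$ and $\|A\|\le2\sigma$.
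\end{condition}

Let $\Osc$ be the difference between the maximum and the minimum of $h$ over the feasible set of \eqref{eq:trs}. For $\theta\in(0,1)$, we call $\hat h$ a \emph{$\theta$-estimate} if
\[
|\hat h-\Opt|\le\theta\Osc+2^{-B}.
\]
This is the usual notion of accuracy in nonconvex quadratic programming \cite{Vav92}, with an absolute tolerance added.

\subsection{Upper Bounds}

The next result adapts the eigenvalue shift and the chord argument of \cite{HNKK} to $\Null(A)$. We include its proof so that the upper and lower bounds hold in the same model.

\begin{theorem}\label{thm:upper}
Fix $\theta\in(0,1)$. Under Condition~\ref{cond:basis}, a $\theta$-estimate can be computed with probability at least $2/3$ in time $\tO(N)$, and deterministically in time $\tO(dN)$.
\end{theorem}
\begin{proof}
Put $\eta=2^{-B}/10$, and note that $\|Q\|,\|g\|\le2^{2B}$. Let $P$ be the orthogonal projector onto $\Null(A)$. The nonzero singular values of $A$ lie in $[\sigma,2\sigma]$, so
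\[
\tilde P:=\left(I-A^\top A/(4\sigma^2)\right)^J
\quad\text{satisfies}\quad
\|\tilde P-P\|\le(3/4)^J\le2^{-2B}\eta/10
\]
for some $J=O(B)$. Define $\tilde h(y)=h(\tilde Py)$, a quadratic with data $\tilde Q=\tilde PQ\tilde P$ and $\tilde g=\tilde Pg$. On the unit ball, $|\tilde h(y)-h(Py)|\le\eta$. Hence the minimum $\mu$ of $\tilde h$ over the ball is within $\eta$ of $\Opt$, and its oscillation $\Omega$ is at most $\Osc+2\eta$. Since $y^\top\tilde Qy=\frac12(\tilde h(y)+\tilde h(-y))-\tilde h(0)$, we have $\|\tilde Q\|\le\Omega$.

Let $t=\lceil(4/\theta)\ln(72n/\theta)\rceil$. A \emph{run} from a vector $\xi$ with entries in $\{0,\pm1\}$ minimizes $\tilde h$, to accuracy $\eta$, over the intersection of the ball with
\[
\mathcal S=\operatorname{span}\{\tilde Q^j\tilde g,\ \tilde Q^j\xi:~0\le j\le t\}.
\]
The spanning vectors are computed exactly with $\poly(B)$ sparse products on numbers of $\poly(B)$ bits. The restricted problem is a rational quadratic program of size $\poly(B)$ over an ellipsoid, which is solvable in polynomial time \cite{VZ90}. A run therefore takes time $\tO(N)$, and its value is at least $\mu-\eta$. If $\Omega=0$, every run gives a $\theta$-estimate, so assume $\Omega>0$.

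Let $\lambda=\min\{\lambda_{\min}(\tilde Q),0\}$ and $f(y)=\tilde h(y)+\lambda(1-\|y\|^2)$. The function $f$ is convex, has a $4\Omega$-Lipschitz gradient, and is at most $\tilde h$ on the ball. The projected gradient method, started at $0$, reaches after $t$ steps a point $y\in\mathcal S$ of the ball with $f(y)\le\mu+2\Omega/t\le\mu+\theta\Omega/2$. If $\lambda\ge-\eta$, then $\tilde h(y)\le\mu+\theta\Omega/2+\eta$.

Suppose instead that $\lambda<-\eta$, with unit eigenvector $u$, and that
\begin{equation}\label{eq:overlap}
|u^\top\xi|\ge\|\xi\|/(3\sqrt n)>0.
\end{equation}
Set $R=(\tilde Q-\lambda I)/(2\Omega)$, so that $0\preceq R\preceq I$, and let $w=(I-R)^t\xi\in\mathcal S$. Then $\|w\|^2\ge\|\xi\|^2/(9n)$. Splitting the spectrum of $R$ at $\theta/8$ gives
\[
w^\top Rw\le\tfrac\theta8\|w\|^2+e^{-\theta t/4}\|\xi\|^2\le\tfrac\theta4\|w\|^2.
\]
Write $y$ as a convex combination of the points where the line $y+\R w$ meets the unit sphere. The same combination of the values of $\tilde h$ at these points equals
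\[
\tilde h(y)+(1-\|y\|^2)\,w^\top\tilde Qw/\|w\|^2\le f(y)+\theta\Omega/2\le\mu+\theta\Omega.
\]
In both cases the run returns a value within $\theta\Osc+5\eta$ of $\Opt$. It thus suffices to take the least value over a list of starting vectors, one of which satisfies \eqref{eq:overlap} whenever $\lambda<-\eta$.

A uniformly random sign vector has $|u^\top\xi|\ge1/2$ with probability at least $3/16$, by the Paley--Zygmund inequality. Six such vectors give the randomized algorithm.

For the deterministic algorithm, use the first $d$ coordinate vectors. From $u=\tilde Qu/\lambda$ we get $\|(I-P)u\|\le\|\tilde P-P\|\|Q\|/\eta\le1/10$. Every $[y_1;y_2]\in\Null(A)$ satisfies $\|y_2\|\le2\|y_1\|$. Hence the first $d$ coordinates of $u$ have norm at least $\|Pu\|/\sqrt5-1/10\ge1/3$, and \eqref{eq:overlap} holds for one of the $d$ vectors.
\end{proof}

\subsection{Satisfiability as the Trace of a Sparse Product}

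The trace of a product of $0/1$ matrices counts closed walks. We store half of a truth assignment in the starting position of a walk and the other half in its velocity. The velocity is not part of the state and is chosen afresh whenever it is needed. Strict convexity forces all these choices to agree if the walk is to close.

\begin{lemma}\label{lem:trace}
Fix integers $m\ge k\ge3$ and let $L=\binom mk+m$. Given a $k$-CNF formula $\Phi$ on $\nu$ variables, one can construct $0/1$ matrices $M_1,\dots,M_L$, with rows and columns indexed by a set $V$ and with at most $D$ ones in each row and column, such that
\[
|V|=\Theta\big(2^{(1/2+1/m)\nu}\big),\qquad D=O\big(2^{k\nu/(2m)}\big),
\]
and $\tr(M_L\cdots M_1)>0$ if and only if $\Phi$ is satisfiable. The construction is deterministic and takes time $|V|D\poly(\nu)$.
\end{lemma}
\begin{proof}
After adding fewer than $2m^2$ dummy variables, we have $\nu=2m^2\log_2q$ for a power of two $q$. Divide the variables into $m$ groups of equal size. An assignment to one group is then a string of $2m$ digits from $\{0,\dots,q-1\}$. Let $S_1,\dots,S_R$ be the $k$-element subsets of $\{1,\dots,m\}$. Each index belongs to $r=\binom{m-1}{k-1}$ of them. Attach every clause to one set $S_t$ that contains the groups of all its variables.

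Define
\[
\G=(\Z/rq\Z)^m\times\Z/rmq^2\Z,\qquad
\Xi=\left\{(\zeta,\|\zeta\|^2):~\zeta\in\{0,\dots,q-1\}^m\right\}\subseteq\G.
\]
We claim that for $\xi_0,\dots,\xi_r\in\Xi$,
\begin{equation}\label{eq:behrend}
\xi_1+\dots+\xi_r=r\xi_0\ \text{ in }\G
\quad\Longrightarrow\quad
\xi_1=\dots=\xi_r=\xi_0.
\end{equation}
Indeed, in each coordinate both sides are nonnegative integers smaller than the modulus, so the equation holds over $\Z$. Writing $\xi_j=(\zeta_j,\|\zeta_j\|^2)$, we obtain
\[
\sum_{j=1}^r\|\zeta_j-\zeta_0\|^2=r\|\zeta_0\|^2-2r\|\zeta_0\|^2+r\|\zeta_0\|^2=0.
\]

For $x\in\G$ and $\xi=(\zeta,\|\zeta\|^2)\in\Xi$, let $\pi(x,\xi)$ consist of the first $m$ coordinates of $x$ reduced modulo $q$, followed by $\zeta$. The map $\pi$ is onto the set of assignments to a group.

Let $V=\G^m$, with one component for each group. The entry $(x',x)$ of $M_t$ is one if step $t$ allows a move from $x$ to $x'$, according to the following rules.
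\begin{itemize}
\item \emph{Step $t\le R$.} For each $i\in S_t$, choose $\xi_{i,t}\in\Xi$ and set $x'_i=x_i+\xi_{i,t}$. The other components stay fixed. Let $c_{i,t}$ be the number of sets among $S_1,\dots,S_{t-1}$ that contain $i$. The move is allowed if the assignments $\pi(x_i-c_{i,t}\xi_{i,t},\,\xi_{i,t})$ to the groups $i\in S_t$ satisfy all clauses attached to $S_t$.
\item \emph{Step $R+i$, for $1\le i\le m$.} Choose $\xi_{i,0}\in\Xi$ and set $x'_i=x_i-r\xi_{i,0}$. The other components stay fixed. This move is always allowed.
\end{itemize}
We have $|V|=\Theta(q^{m^2+2m})$, and we may take $D=q^{km}$. Since $q^{m^2}=2^{\nu/2}$, the size and time bounds follow.

Consider a walk that performs steps $1,\dots,L$ and returns to its starting point $x$. Its $i$-th component gives $\sum_{t:\,i\in S_t}\xi_{i,t}=r\xi_{i,0}$. By \eqref{eq:behrend}, all these choices equal a single $\xi_i$. Just before step $t\le R$, the $i$-th component is therefore $x_i+c_{i,t}\xi_i$. So every step that involves group $i$ uses the same assignment $\pi(x_i,\xi_i)$, and these assignments together satisfy $\Phi$.

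Conversely, write a satisfying assignment as $(\pi(x_i,\xi_i))_{i=1}^m$. Starting from $x$ and always choosing $\xi_i$ for group $i$ gives an allowed closed walk.
\end{proof}

For later use, let $\bar N=|V|D^2$. If $0<\delta<1$ and $m\ge8(k+1)/\delta$, then
\begin{equation}\label{eq:budget}
\bar N^{2-\delta}=O\big(2^{(1-\delta/2)(1+\delta/4)\nu}\big)=O\big(2^{(1-\delta/4)\nu}\big).
\end{equation}
The last exponent does not depend on $k$.

\subsection{The Lower Bound}\label{sec:lower}

When $g=0$, the point $y=0$ is optimal exactly when $\Opt=0$. A \emph{verifier} for a class of such instances is a deterministic algorithm that receives an instance and an auxiliary string. If $\Opt=0$, it must accept some string. If $\Opt\le-2^{-B}$, it must reject every string. Its running time is measured in terms of the instance alone.

Our reductions use the following identity, valid whenever $M_L\cdots M_1$ and $T$ are both $d\times d$:
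\begin{equation}\label{eq:chain}
M_L\cdots M_1-T=[I_d,-I_d]\,(M_L\oplus I_d)\cdots(M_2\oplus I_d)\,(M_1\oplus T)\,[I_d;I_d].
\end{equation}

\begin{theorem}\label{thm:lower}
Assume NSETH, and fix $\beta\in(0,1/2]$, $\delta>0$ and $\theta\in(0,1)$. Consider the instances of \eqref{eq:trs} that satisfy Condition~\ref{cond:basis} with $d\le N^\beta$, have $g=0$, and have $Q$ diagonal with entries in $\{0,-1\}$. This class has no verifier with running time $\tO(N^{1+\beta-\delta})$. Consequently, no deterministic or zero-error randomized algorithm computes a $\theta$-estimate in that (expected) time.
\end{theorem}
\begin{proof}
Suppose that such a verifier exists. We may assume $\delta\le\beta$. Given a $k$-CNF formula $\Phi$, apply Lemma~\ref{lem:trace} with $m=\lceil8(k+1)/\delta\rceil$, and let $M=M_L\cdots M_1$. We describe a nondeterministic algorithm that accepts exactly when the diagonal of $M$ is zero.

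Partition $V$ into $O(|V|^{1-\beta})$ sets of size at most $|V|^\beta$. For one such set, of size $d$, let $\Pi$ be the $|V|\times d$ matrix of the corresponding coordinate vectors. Guess a $d\times d$ matrix $T$ with zero diagonal and entries in $\{0,\dots,|V|^L\}$. We must check that
\begin{equation}\label{eq:Delta}
\Delta:=\Pi^\top M_L\cdots M_1\Pi-T
\end{equation}
is zero. Counting $\Pi$ and $\Pi^\top$ as factors in \eqref{eq:chain}, write $\Delta=F_\ell\cdots F_1$ with $\ell=L+4$ integer matrices. Since $d^2\le|V|$, they have $O(\bar N)$ nonzero entries in total. Let $\phi$ be the sum of the absolute values of these entries, so that $\|F_t\|\le\phi$ for all $t$, and let $\tau=3\phi$.

In the variables $y=[y_0;y_1;\dots;y_\ell]$, with $y_0\in\R^d$, form the instance
\begin{equation}\label{eq:hard}
\min_y\left\{-\|y_\ell\|^2:~\|y\|\le1,\ \ \tau y_t-F_ty_{t-1}=0\ \ (t=1,\dots,\ell)\right\}.
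\end{equation}
Its constraint matrix is $A=\tau[0,I]-[F_1\oplus\dots\oplus F_\ell,\,0]$. Thus $\|A\|\le4\phi$, and the square block belonging to $y_1,\dots,y_\ell$ has smallest singular value at least $2\phi$. Condition~\ref{cond:basis} holds with $\sigma=2\phi$. Moreover, $|V|\le N=O(\bar N)$, so $d\le N^\beta$. The instance belongs to the stated class for every guess $T$.

A solution of the equality constraints is determined by $y_0$. It satisfies $y_\ell=\tau^{-\ell}\Delta y_0$ and $\|y\|^2\le\frac98\|y_0\|^2$. If $\Delta=0$, then $\Opt=0$. Otherwise $\|\Delta\|\ge1$ by integrality, and $\Opt\le-\frac89\tau^{-2\ell}$. Choose $B=O(\nu)$ large enough for the data and so that $2^{-B}\le\frac89\tau^{-2\ell}$. Then the verifier accepts some string if and only if $\Delta=0$. Guess the string and run the verifier.

We accept $\Phi$ if this succeeds for every set of the partition. That is possible exactly when $M$ has zero diagonal, that is, when $\Phi$ is unsatisfiable. By \eqref{eq:budget}, the total time is
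\[
|V|^{1-\beta}\,\bar N^{1+\beta-\delta}\poly(\nu)\le\bar N^{2-\delta}\poly(\nu)=O\big(2^{(1-\delta/5)\nu}\big).
\]
This holds for every $k$ and contradicts NSETH.

For the last claim, note that $\Osc=|\Opt|$ on this class. Compute a $\theta$-estimate with $B$ replaced by $B'=B+O(1)$, where $2^{1-B'}<(1-\theta)2^{-B}$. The estimate is at least $-2^{-B'}$ if $\Opt=0$, and is less than $-2^{-B'}$ if $\Opt\le-2^{-B}$. This gives a verifier. For a zero-error algorithm, the auxiliary string supplies the random bits of a run that takes no more than the expected time.
\end{proof}

\begin{remark}
The lower bound covers floating-point algorithms with $\poly(B)$-bit numbers. It does not extend to unit-cost arithmetic on numbers of unrestricted length. In that model, one product with a vector of rapidly growing entries tests whether $\Delta=0$ \cite{KW14}.\epr
\end{remark}

\section{Deterministic Complexity of the Classical TRS}\label{sec:classical}

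We now drop the equality constraints and take $g=0$, so that $\Opt=\min\{\lambda_Q,0\}$. The lower bounds of this section therefore apply to the minimum eigenvalue problem as well.

\subsection{From Matrix Products to Eigenvalues}

We need a matrix that is positive semidefinite when a product $E$ vanishes, and otherwise has a negative eigenvalue of order $\|E\|$. Penalizing the constraints of \eqref{eq:hard} does not achieve this. We also introduce adjoint variables, so that the remaining error is a product of two residuals, as in adjoint error correction \cite{PG00}.

\begin{lemma}\label{lem:gadget}
Let $E=F_\ell\cdots F_1$, where $\ell\ge2$ and $\|F_t\|\le1/3$ for all $t$. There is a symmetric matrix $Q$, consisting of $O(\ell)$ nonzero blocks that are fixed integer combinations of $I$, $F_t$, $F_t^\top$, $F_t^\top F_t$ and $F_tF_t^\top$, such that
\[
\operatorname{spec}(Q)\subseteq\big[-9\|E\|,\,9\|E\|\big]\cup\big[\tfrac1{18},\,32\big]
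\qquad\text{and}\qquad
\lambda_Q\le-\|E\|/9.
\]
\end{lemma}
\begin{proof}
For $s=[s_1;\dots;s_\ell]$, define matrices $K$, $F$ and $C$ by
\[
Ks=[s_1;\,s_2-F_2s_1;\,\dots;\,s_\ell-F_\ell s_{\ell-1}],\qquad Fu=[F_1u;0;\dots;0],\qquad Cs=s_\ell.
\]
Then $\|K\|\le4/3$, $\|K^{-1}\|\le3/2$, and $E=CK^{-1}F$. For $y=[u;z;s;p]$, let $r=Ks-Fu$ and $r'=K^\top p-C^\top z$, and define $Q$ by
\[
y^\top Qy=2z^\top Cs-2p^\top r+2\|r\|^2+2\|r'\|^2.
\]
Expanding the squares shows that $Q$ has the stated block form. Substituting $s=K^{-1}(Fu+r)$ and $p=K^{-\top}(C^\top z+r')$ gives
\begin{equation}\label{eq:congruence}
y^\top Qy=2z^\top Eu+\left(2\|r\|^2+2\|r'\|^2-2r'^\top K^{-1}r\right).
\end{equation}
As a form in $[u;z]$, the first term has extreme eigenvalues $\pm\|E\|$. As a form in $[r;r']$, the second has eigenvalues in $[1/2,7/2]$.

The map $y\mapsto[u;z;r;r']$ is block triangular. Bounding its diagonal and off-diagonal parts separately shows that it and its inverse have norm at most $3$. By Ostrowski's theorem on congruence \cite[Theorem 4.5.9]{HJ13}, each ordered eigenvalue of $Q$ equals the corresponding eigenvalue of the form on the right of \eqref{eq:congruence} times a factor in $[1/9,9]$.
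\end{proof}

\subsection{Matrices with Two Eigenvalue Clusters}\label{sec:cluster}

The spectra in Lemma~\ref{lem:gadget} are favorable to the Lanczos method. We record their shape as a condition.

\begin{condition}\label{cond:cluster}
There are $\rho>0$ and $\eta\in\{0\}\cup[2^{-B},1/9]$ such that $\operatorname{spec}(Q/\rho)\subseteq[-9\eta,9\eta]\cup[1/18,32]$ and $\lambda_Q/\rho\le-\eta/9$.
\end{condition}

\begin{theorem}\label{thm:cluster}
Consider the classical TRS with $g=0$ and $Q$ satisfying Condition~\ref{cond:cluster}.
\begin{enumerate}[(i)]
\item If $Q\not\succeq0$, then with probability at least $3/16$ the Krylov subspace of order $O(B\log n)$ generated by a random sign vector contains a direction of negative curvature. Hence optimality of $y=0$ can be decided, with one-sided error, in randomized time $\tO(N)$.
\item Under NSETH, there is no $\delta>0$ for which this class has a verifier with running time $\tO(N^{3/2-\delta})$. In particular, no deterministic or zero-error randomized algorithm decides whether $Q\succeq0$ in that time.
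\end{enumerate}
\end{theorem}
\begin{proof}
(i) Krylov subspaces are invariant under scaling, so take $\rho=1$. Since $Q\not\succeq0$, we have $\eta\ge2^{-B}$. Let
\[
\psi(t)=\left(1-\frac t{9\eta}\right)^{J_1}\left(1-\frac t{32}\right)^{J_2}.
\]
For $t\le9\eta$, we have $t\psi(t)^2\le9\eta$. On $[1/18,32]$, we have $|\psi(t)|\le(4/\eta)^{J_1}(1-1/576)^{J_2}$, so the same bound holds there for some $J_2=O(J_1B)$. Also $\psi(\lambda_Q)\ge(82/81)^{J_1}$. With probability at least $3/16$, a random sign vector $\xi$ has inner product at least $1/2$ in absolute value with a fixed unit eigenvector for $\lambda_Q$. In that case $w=\psi(Q)\xi$ satisfies
\[
w^\top Qw\le9\eta n-\frac\eta{36}\left(\frac{82}{81}\right)^{2J_1},
\]
which is negative for some $J_1=O(\log n)$. To detect this, compute the matrix $(\xi^\top Q^{i+j+1}\xi)_{0\le i,j\le J_1+J_2}$ exactly and test it for positive semidefiniteness. This takes time $\tO(N)$.

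(ii) We may assume $\delta\le1/20$. Repeat the proof of Theorem~\ref{thm:lower} with $\beta=1/2$, but replace \eqref{eq:hard} by the matrix obtained by applying Lemma~\ref{lem:gadget} to the factors $F_t/\tau$ and multiplying by $\tau^2$. This matrix is integral. For a suitable $B=O(\nu)$, it satisfies Condition~\ref{cond:cluster} with $\rho=\tau^2$ and $\eta=\tau^{-\ell}\|\Delta\|$. It has $\Opt=0$ if $\Delta=0$, and $\Opt\le-2^{-B}$ otherwise.

It remains to bound the cost of the Gram matrices. Those of $M_t$ and $\Pi$ have $O(\bar N)$ nonzero entries and are computed in time $\tO(\bar N)$. Those of $T$ have at most $|V|$ entries, and Strassen's algorithm computes them in time $\tO(|V|^{1.41})$. So $N=O(\bar N)$, and each set of the partition is handled in time $\tO(\bar N^{3/2-\delta})$. The total is again $\bar N^{2-\delta}\poly(\nu)$, contradicting NSETH.
\end{proof}

\begin{remark}
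Theorem~\ref{thm:cluster} also limits explicit convex reformulations. Suppose a deterministic procedure converts the classical TRS into a second-order cone program in standard form with the same optimal value. Suppose also that the program has a dual feasible point, with $\poly(B)$-bit dyadic entries, whose value is within $2^{-B-1}$ of optimal. Checking that point is a verifier, so under NSETH the conversion cannot run in time $\tO(N^{3/2-\delta})$. The reformulation of \cite{HNKK} is consistent with this. It keeps $Q-\lambda_QI$ unfactored, and the expensive step is certifying its convexity.\epr
\end{remark}

Some other convex reformulations of the TRS, such as that of \cite{BT96}, require the whole spectrum of $Q$. Lemma~\ref{lem:trace} shows that this is costly even with randomization.

\begin{corollary}\label{cor:spectrum}
Let $0<\delta<1$. Suppose that a bounded-error randomized algorithm computes all eigenvalues of every symmetric $0/1$ matrix to within $2^{-B}$ in time $\tO(N^{2-\delta})$. Then, for every $k$, $k$-SAT can be solved in randomized time $O(2^{(1-\delta/5)\nu})$.
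\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:trace} with $m=\lceil8(k+1)/\delta\rceil$, appending an identity factor if necessary so that $L$ is odd. Arrange $L$ copies of $V$ in a cycle, and join copies $t-1$ and $t$ according to $M_t$. Let $Q$ be the adjacency matrix of this undirected graph. Since $L$ is odd, a closed walk of length $L$ must go once around the cycle. Hence $\tr(Q^L)=2L\tr(M_L\cdots M_1)$. The eigenvalues, known to $O(\nu)$ bits, determine this integer. The claim follows from \eqref{eq:budget}.
\end{proof}

\begin{remark}
Orient the graph in this proof along the cycle. It then shows that, under the Strong Exponential Time Hypothesis, for every $\delta>0$ there is an $L$ such that directed $L$-cycles in graphs with $N$ edges cannot be detected in time $O(N^{2-\delta})$. This statement was posed as a separate hypothesis in \cite{AHRVW19}, and bounds with smaller exponents were derived from other assumptions in \cite{LVW18}. Reductions from satisfiability to polynomials of constant degree also have consequences in circuit complexity \cite{BKMRRS24}, which we do not pursue.\epr
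\end{remark}

\subsection{The Worst-Case Lanczos Bound}\label{sec:rate}

In Theorem~\ref{thm:cluster}, the ratio $|\lambda_Q|/\|Q\|$ can be a large negative power of $N$, so that theorem does not rule out a deterministic version of \eqref{eq:rate}. To do so, we need a short product whose factors have small norms, and we need every harmful guess $T$ to have a large error. We obtain the first from mean-zero rounding and the second from low-degree extensions \cite{BFLS91}. The initial splitting of the variables follows \cite{Wil05,LVW18}.

\begin{theorem}\label{thm:rate}
Let $\gamma\ge1$ and $\alpha\ge0$. Suppose that a deterministic or zero-error randomized algorithm, given any symmetric integer matrix $Q$ and a $B$-bit rational $\epsilon>0$, computes $\min\{\lambda_Q,0\}$ to within $\epsilon$ in (expected) time $\tO\big(N^\gamma(1+\|Q\|/\epsilon)^\alpha\big)$. Then the pairs in Hypothesis~\ref{hyp:max} are recognized in nondeterministic time $O(2^{c\nu})$ for every
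\[
c>\max\left\{\frac{19}{20},\ \frac{8\gamma+3\alpha}{10}\right\}.
\]
In particular, Hypothesis~\ref{hyp:max} implies $8\gamma+3\alpha\ge10$.
\end{theorem}
\begin{proof}
Every call to the assumed algorithm is run with the time limit that applies to the intended guesses, and we reject if the limit is exceeded. Any random bits are guessed. Thus every answer that we use is correct.

\emph{Step 1: reduction to a table of sums.} Assume that $5$ divides $\nu$, and let $a=2^{\nu/5}$. Divide the variables into three parts of size $\nu/5$ and one of size $2\nu/5$. Index their assignments by $i,j,k\in\{1,\dots,a\}$ and $w=(w_1,w_2)\in\{1,\dots,a\}^2$, respectively. Each of the $O(\nu^3)$ clauses avoids at least one part. Sort the clauses into four classes, according to one part that they avoid.

Fix four target counts, one per class, with sum at least $K$. There are $\poly(\nu)$ choices, and we treat each in turn. Let $X^w_{ij}$, $Y^w_{jk}$, $Z^w_{ki}$ and $W_{ijk}$ be the $0/1$ indicators that the number of satisfied clauses in the respective class equals its target. No assignment meets all four targets if and only if $W_{ijk}S_{ijk}=0$ for all $i,j,k$, where
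\[
S_{ijk}=\sum_wX^w_{ij}Y^w_{jk}Z^w_{ki}\in\{0,\dots,a^2\}.
\]
It suffices to compute $S$ nondeterministically, in the sense that some branch returns $S$ and no branch returns anything else.

Fix a large constant $m$ and let $b=\lceil a^{1/m}\rceil$. By Bertrand's postulate, there are $2m$ distinct primes $p$ with $4b\le p=O(b)$. Their product exceeds $a^2$. By the Chinese remainder theorem, it suffices to compute $S$ modulo each of them. Fix one such $p$, and let $\hat a=p^m=\Theta(a)$.

\emph{Step 2: encoding.} Embed $\{1,\dots,a\}$ in $\{0,\dots,b-1\}^m\subseteq\F_p^m$, padding the arrays with zeros. For each $w$, extend $X^w$, $Y^w$ and $Z^w$ to polynomial functions on $\F_p^m\times\F_p^m$ of degree less than $b$ in each variable. Interpolating one coordinate at a time takes total time $\tO(pa^4)$. Guess integer arrays $\hat X,\hat Y,\hat Z$ with entries in $(-p,p)$, and check that they are congruent to these extensions modulo $p$. For $i,j,k,l\in\F_p^m$, define the $\hat a^2\times\hat a^2$ integer matrix
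\[
M_{(k,l),(i,j)}=\sum_w\hat X^w_{ij}\hat Y^w_{jk}\hat Z^w_{kl}.
\]
On the original indices, $M_{(k,i),(i,j)}\equiv S_{ijk}\pmod p$. Modulo $p$, the array $M$ is a polynomial in $4m$ variables, of degree at most $2b-2<p/2$ in each.

Guess an integer matrix $T$ of the same size, with entries bounded by $a^2p^3$ in absolute value. Check by interpolation, in time $\tO(pa^4)$, that $T$ modulo $p$ obeys the same degree bounds. A nonzero polynomial with these degree bounds is nonzero on at least a fraction $2^{-4m}$ of its domain, by induction on the number of variables. So if $T\not\equiv M\pmod p$, the Frobenius norm of $M-T$ is at least $4^{-m}\hat a^2$. Since its rank is at most $\hat a^2$,
\begin{equation}\label{eq:far}
T\not\equiv M\pmod p\quad\Longrightarrow\quad\|M-T\|\ge4^{-m}\hat a.
\end{equation}

\emph{Step 3: a factorization with small norms.} We have $M=M_5\cdots M_1$, where the factors act between spaces indexed as follows:
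\[
(i,j)\xrightarrow{\ 1\ }(i,j,w_1)\xrightarrow{\ \hat X^w_{ij}\ }(j,w_1,w_2)\xrightarrow{\ \hat Y^w_{jk}\ }(k,w_1,w_2)\xrightarrow{\ \hat Z^w_{kl}\ }(k,l,w_1)\xrightarrow{\ 1\ }(k,l).
\]
An entry of a factor equals the label of its arrow when the indices common to both sides agree, and is zero otherwise. Up to permutations, each $M_t$ is block diagonal, with $O(a^2)$ blocks whose two dimensions are at most $\hat a$. Also $\|M_1\|=\|M_5\|=\sqrt a$.

To see that good guesses exist, lift each residue $x\in\{0,\dots,p-1\}$ independently to $x-p$ with probability $x/p$, and to $x$ otherwise. The lifts have mean zero. A matrix of dimensions at most $\hat a$ with independent mean-zero entries bounded by $p$ has norm $O(p\sqrt{\hat a})$ with positive probability \cite[Theorem 4.4.5]{Ver18}. Each array entry occurs in just one block, so we can choose the lifts block by block. Hence there is a predetermined integer $\rho=\Theta(p\sqrt a)$ such that some guess has
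\[
\|M_t\|\le\rho\quad(t=1,\dots,5),\qquad T=M,\qquad\|T\|\le\rho^5.
\]
This is the intended guess.

We check these norm bounds with the assumed algorithm. The matrix $[0,M_t;M_t^\top,0]$ has minimum eigenvalue $-\|M_t\|$. Estimate it to within $\rho/2$, and reject if the result is below $-3\rho/2$. Treat $T$ in the same way, with $\rho^5$ in place of $\rho$. The intended guess passes in time $\tO(a^{4\gamma})$. Every guess that passes has $\|M_t\|\le2\rho$ and $\|T\|\le2\rho^5$.

\emph{Step 4: the eigenvalue test.} Apply \eqref{eq:chain} to the matrices $M_t/\rho$ and $T/\rho^5$. The seven resulting factors have norm at most $2$. Divide each by $6$ and apply Lemma~\ref{lem:gadget}, with $E=6^{-7}\rho^{-5}(M-T)$. By the block structure, the resulting $Q$ has $N=O(a^4)$. Forming it requires $O(a^2)$ matrix products of order $O(a)$ and two of order $O(a^2)$. As the exponent of matrix multiplication is less than $19/8$ \cite{LG14}, this takes time $\tO(a^{19/4})$.

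Set
\[
\epsilon=6^{-7}\rho^{-5}4^{-m}\hat a/27=\Theta\big(a^{-3/2-5/m}\big).
\]
If $T=M$, then $Q\succeq0$. If $T\not\equiv M\pmod p$, then $\lambda_Q\le-3\epsilon$ by \eqref{eq:far}. Estimate $\min\{\lambda_Q,0\}$ to within $\epsilon$, and reject if the result is below $-\epsilon$. The intended guess passes, and every guess that passes gives $S$ modulo $p$ correctly.

Clearing denominators leaves $\|Q\|/\epsilon$ unchanged and gives $B=O(\nu)$. Since $\|Q\|\le32$, the time for all steps, primes and target counts is at most
\[
\left(a^{4+1/m}+a^{19/4}+a^{4\gamma+\alpha(3/2+5/m)}\right)\poly(\nu).
\]
Substituting $a=2^{\nu/5}$ and taking $m$ large proves the theorem.
\end{proof}

\begin{remark}
For the eigenvalue problem, the randomized bound \eqref{eq:rate} remains valid, up to logarithms, in arithmetic with logarithmically many bits \cite{MMS18}. Theorem~\ref{thm:rate} is therefore a conditional separation within one model. On the matrices built from the intended guess, as $m$ grows, the exponent of $N$ in \eqref{eq:rate} tends to $19/16$. Hypothesis~\ref{hyp:max} forces an exponent of at least $5/4$ for deterministic algorithms.\epr
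\end{remark}

\begin{remark}
Two questions remain open. First, for $d>\sqrt N$, Theorems~\ref{thm:upper} and~\ref{thm:lower} leave a gap between $N^{3/2}$ and $dN$. Second, in all our reductions the absolute accuracy is polynomially smaller than $\|Q\|$. The fixed accuracy $\theta$ in Theorem~\ref{thm:lower} is relative to the range of $h$ on the feasible set. Our results therefore do not exclude a deterministic algorithm for the classical TRS with running time $\tO(N(1+\|Q\|/\epsilon)^\alpha)$ for some $\alpha\ge2/3$.\epr
\end{remark}

\end{document}
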